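# Tangent Cover inequalities and integrality gaps for the availability-aware VNF placement problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the cheapest way to replicate Virtual Network Functions so that every Service Function Chain meets an end-to-end availability target. Colares, Benhamiche, Carlinet and Perrot gave an exact integer linear formulation of this problem and several families of cuts. We show that its integrality gap, with all these cuts, can grow linearly with the number of nodes, even for one chain without capacity limits.

We then give an exact formulation in the same variables, based on a new explicit family of inequalities. Without capacity limits, its worst-case integrality gap is exactly 2 for one chain of arbitrary length, and lies between $p$ and $p+1$ for any number of chains of length at most $p$. For feasible instances with arbitrary capacities, it yields in expected polynomial time a placement that meets every target, costs $O(\log N)$ times the optimum, and loads each node to at most ten times its capacity. Here $N$ is the number of assignment variables. Achieving a cost ratio $o(\log N)$, or a load factor below 2, is NP-hard.

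## KEYWORDS

Network reliability, integer programming, valid inequalities, integrality gap

## 1 INTRODUCTION

In a virtualized network, a service is delivered by a Service Function Chain (SFC), a sequence of Virtual Network Functions (VNFs) running on general-purpose nodes. Nodes fail, and losing one function interrupts the whole chain. An operator committed to an availability target must therefore replicate functions, at low cost and within the node capacities. The availability of a chain is a product of non-linear terms, which makes good linear programming bounds difficult to obtain.

In [4], availability is modelled probabilistically for services made of one VNF. In [18], a reward-maximization problem with request routing is treated by randomized rounding. The work closest to ours is that of Colares, Benhamiche, Carlinet and Perrot [6]. Their Proposition 4.1 shows that the availability requirement of a chain is equivalent, on binary vectors, to an exponential family of linear inequalities. They separate this family exactly at binary points and heuristically at fractional ones. They also introduce further cuts, whose strength is assessed experimentally.

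The case of one chain is a series-parallel redundancy allocation problem. Exact methods for related models appear in [1, 5]. Three general kinds of cuts apply to it: outer approximation cuts [8], Wolsey's submodular cover inequalities [17], and the knapsack cover inequalities of Carr, Fleischer, Leung and Phillips [3]. The last give integrality gap 2 for one linear covering constraint, hence for a chain of one VNF. In [9], they are extended to non-linear costs. To our knowledge, no explicit family with a constant gap was known for chains of arbitrary length.

In this paper, we introduce the *Tangent Cover* inequalities. They imply the linearization of [6], so they also give an exact formulation, and they come with the following guarantees.

1. For one SFC without capacity limits, the worst-case integrality gap is exactly 2 (Theorem 7.1). On this class, the relaxation of [6] has gap $\Omega(|V|)$, where $V$ is the node set. Its gap remains unbounded after the three general kinds of cuts are added in the form specified in Proposition 5.3.
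2. For any number of SFCs of length at most $p$, without capacity limits, the worst-case gap lies between $p$ and $p+1$ (Theorem 7.2). No inequalities valid for individual SFCs can bring it below $p$.
3. For arbitrary capacities, the relaxation can be rounded with cost factor $O(\log N)$ and load factor 10, with no loss in availability (Theorem 7.3). Here $N$ is the number of assignment variables.

In the first two items, the contribution is the strength of a linear relaxation in the natural variables. Approximation ratios alone can be obtained by other means. In particular, the greedy method of [15] has ratio $p$ for arbitrary monotone constraints on $p$ variables, and it applies to the problem without capacities, up to solving knapsack subproblems.

Section 2 states the problem and Section 3 gives limits on its approximability. Section 4 examines the earlier formulation. The new inequalities are presented in Section 5, their separation in Section 6, and the resulting guarantees in Section 7.

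## 2 PROBLEM DEFINITION

We use the model of [6], with rational data. Each node $v\in V$ has a capacity $C_v>0$ and an availability $a_v\in(0,1)$. Placing a VNF of type $f\in\mathcal F$ on $v$ costs $c_v^f\ge0$.

Each SFC $k\in K$ has a nonempty set $I^k$ of *sections*. Section $i$ requires type $f(i,k)$, and the types within an SFC are distinct. The section consumes $d_{ik}\ge 0$ on every node assigned to it; in [6], $d_{ik}=b_kr^{f(i,k)}$.

An *assignment* of SFC $k$ is a tuple $X=(X_i)_{i\in I^k}$ of node sets, which we identify with its incidence vector. It is *available* if

$$\prod_{i\in I^k}\Big(1-\prod_{v\in X_i}(1-a_v)\Big)\ge A^k. \tag{1}$$

We assume $0<A^k<1$. A target of 1 cannot be met. A target of 0 only asks for nonempty sections, so it can be replaced by $(\min_v a_v)^{|I^k|}$.

A solution consists of one available assignment per SFC. It pays $c_v^f$ once if some section of type $f$ uses $v$. The *load* of $v$ is the total consumption of the sections using it, and the solution is *feasible* if each load is at most $C_v$. The minimum cost of a feasible solution is denoted by OPT.

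An instance is *uncapacitated* if $C_v\ge\sum_{k,i}d_{ik}$ for all $v$. We put $p=\max_k|I^k|$ and $N=|V|\sum_k|I^k|$. For a vector $u$ and an index set $U$, we write $u(U)=\sum_{e\in U}u_e$.

It is convenient to take logarithms. Define

$$w_v=-\ln(1-a_v),\qquad \varphi(t)=-\ln(1-e^{-t}),\qquad B^k=-\ln A^k,$$

with $\varphi(0)=+\infty$. We call $w_v$ the *weight* of $v$. The function $\varphi$ is positive, decreasing and convex, and $\varphi'(t)=-1/(e^t-1)$. Condition (1) becomes

$$\sum_{i\in I^k}\varphi\big(w(X_i)\big)\le B^k. \tag{2}$$

We omit the index $k$ when a single SFC is under discussion.

## 3 COMPUTATIONAL COMPLEXITY

The problem is shown to be NP-hard in [6]. Two simple reductions indicate which guarantees can be expected.

**Proposition 3.1.** *On uncapacitated instances with two nodes, it is NP-hard to approximate OPT within $c_0\ln N$, for some constant $c_0>0$. For fixed $p\ge4$ and $\varepsilon>0$, it is NP-hard to approximate it within $p-\varepsilon$.*

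*Proof.* Take a vertex-weighted hypergraph. Create a VNF type for each vertex and an SFC for each hyperedge, with $A^k=\frac32\,2^{-|I^k|}$. Use two nodes $u,u'$ of availability $1/2$. Placement is free on $u$ and costs the vertex weight on $u'$.

An assignment is available exactly when all its sections are nonempty and at least one uses both nodes. Hence the types placed on $u'$ form a vertex cover, and every vertex cover gives a solution of the same cost. The statements follow from the logarithmic hardness of Set Cover [7] and from the $(p-\varepsilon)$-hardness of weighted vertex cover in $p$-uniform hypergraphs for $p\ge4$ [12]. □

**Proposition 3.2.** *Unless P = NP, no polynomial-time algorithm finds, for every feasible instance, a solution that loads each node $v$ strictly below $2C_v$.*

*Proof.* Take an instance of the strongly NP-hard 3-Partition problem [10]. It consists of $3m$ integers $n_v\in(T/4,T/2)$, written in unary, with sum $mT$. Give node $v$ capacity 1 and availability $1-2^{-n_v}$. Create $m$ SFCs, each with one section, consumption 1 and target $1-2^{-T}$.

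Loads below 2 force the $m$ assigned sets to be disjoint. Availability forces each set to have $n_v$-sum at least $T$. Such sets exist exactly when a 3-partition does, and in that case the instance is feasible. □

## 4 ILP FORMULATION

Let the binary variable $x_{vik}$ state that section $i$ of SFC $k$ uses node $v$. Let the binary variable $y_v^f$ state that type $f$ is placed on $v$. All formulations considered below contain

$$\min\ \sum_{v,f}c_v^fy_v^f \tag{3}$$

subject to

$$\sum_{v}x_{vik}\ge1\qquad\forall k,\ i, \tag{4}$$

$$x_{vik}\le y_v^{f(i,k)}\qquad\forall k,\ i,\ v, \tag{5}$$

$$\sum_{k,i}d_{ik}x_{vik}\le C_v\qquad\forall v, \tag{6}$$

$$\sum_{k,i:\,f(i,k)=f}d_{ik}x_{vik}\le C_vy_v^f\qquad\forall v,\ f, \tag{7}$$

$$x_{vik}=0\qquad\text{whenever }d_{ik}>C_v. \tag{8}$$

Apart from the evident fixings (8), this system comes from [6]. In a linear relaxation, all variables range over $[0,1]$, and the *integrality gap* is OPT divided by the value of the relaxation. On uncapacitated instances, (6)–(8) are redundant.

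In [6], availability is enforced for each SFC by

$$\sum_{i\in I}\sum_{v\notin S_i}x_{vi}\ge1\qquad\text{for every unavailable assignment }S. \tag{9}$$

This is reinforced by the Section Failure inequalities

$$\sum_vw_vx_{vi}\ge-\ln(1-A)\qquad\forall i\in I, \tag{10}$$

and by the Chain Cover, Node Cover, Lifted Node Cover and Generalized Cover inequalities. Every member of these four families has the form

$$\sum_{i\in Q}\sum_v\chi_vx_{vi}\ge\eta(U,|Q|,A),\qquad\text{with all }\chi_v\ge1. \tag{11}$$

Here $Q\subseteq I$ and $U\subseteq V$. The number $\eta(U,q,A)$, when it exists, is the least number of replicas within $U$ with which $q$ sections reach availability $A$. We call the linear relaxation containing all these families the *earlier relaxation*.

**Remark 1.** Take an uncapacitated instance with one SFC and $n_0$ nodes. Add $n_0$ *padding* nodes of cost 0 and availability $\delta$. There are finitely many assignments of subsets of sections. Hence, for small enough $\delta>0$, each one with availability below $A$ stays below $A$ when padding nodes are added to it. It follows that OPT is unchanged and that $\eta(U,q,A)\le qn_0$ whenever $\eta$ exists. Every $x\ge0$ equal to 1 on the padding nodes therefore satisfies (4) and (11).

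**Proposition 4.1.** *For infinitely many values of $|V|$, the earlier relaxation has gap at least $(|V|-2)/12$ on an uncapacitated instance with one SFC of one section.*

*Proof.* Let $A=1-2^{-m}$. Take $2m$ ordinary nodes of availability $1/2$ and cost 1, and one strong node of availability $1-2^{-m^2}$ and cost $m$. Then $\mathrm{OPT}=m$. After padding, $|V|=4m+2$.

Set $x=y=1/m$ on the original nodes and $x=y=1$ on the padding nodes. This point costs 3. The term of the strong node alone satisfies (10). An unavailable set misses at least $m+1$ ordinary nodes, so (9) holds. Remark 1 gives the remaining inequalities. □

## 5 FORMULATION STRENGTHENING

The new inequalities are built in three steps. We regard some nodes of each section as already chosen. We then replace $\varphi$ by a tangent to the left of a chosen point, keeping $\varphi$ itself to the right. Finally, we evaluate the resulting concave improvement on each remaining node separately.

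### 5.1 Valid inequalities

Fix an SFC and a nonempty set $Q\subseteq I$. For each $i\in Q$, choose a set $S_i\subseteq V$ and a number $\rho_i\ge0$. Put $s_i=w(S_i)$, and require $s_i+\rho_i>0$. For $t\ge0$, define

$$\lambda_i=\frac1{e^{s_i+\rho_i}-1},\qquad g_i(t)=\varphi(s_i+\rho_i)-\varphi\big(s_i+\max\{t,\rho_i\}\big),$$

$$h_i(t)=\lambda_i\min\{t,\rho_i\}+g_i(t).$$

Define also

$$D=\sum_{i\in Q}\varphi(s_i+\rho_i)-B,\qquad \Delta=D+\sum_{i\in Q}\lambda_i\rho_i .$$

When $\Delta>0$, the *Tangent Cover* inequality of $(Q,S,\rho)$ is

$$\sum_{i\in Q}\sum_{v\notin S_i}\min\{h_i(w_v),\Delta\}\,x_{vi}\ge\Delta. \tag{12}$$

**Proposition 5.1.** *Every available assignment satisfies the Tangent Cover inequalities.*

*Proof.* The function $h_i$ is nondecreasing and concave, because its two pieces have the same slope at $\rho_i$. Since $h_i(0)=0$, it is subadditive. Moreover,

$$h_i(t)\ge\lambda_i\rho_i+\varphi(s_i+\rho_i)-\varphi(s_i+t)\qquad\forall t\ge0. \tag{13}$$

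For $t\ge\rho_i$ this is an equality. For $t<\rho_i$ it says that $\varphi$ lies above its tangent at $s_i+\rho_i$.

Let $X$ be available and put $t_i=w(X_i\setminus S_i)$. Since $s_i+t_i\ge w(X_i)$, we have $\sum_{i\in Q}\varphi(s_i+t_i)\le B$. Subadditivity and (13) give

$$\sum_{i\in Q}\sum_{v\in X_i\setminus S_i}h_i(w_v)\ge\sum_{i\in Q}h_i(t_i)\ge\Delta .$$

A sum of nonnegative terms that is at least $\Delta$ remains so when each term is truncated at $\Delta$. □

**Proposition 5.2.** *Inequalities (12) imply (9) and (10) for $x\ge0$. A binary vector satisfies (12) if and only if it is an available assignment.*

*Proof.* Let $W=-\ln(1-A)$, so that $\varphi(W)=B$. Take $Q=\{i\}$, a set $S_i$ with $s_i<W$, and $\rho_i=W-s_i$. Then $D=0$, and (12) divided by $\lambda_i$ reads

$$\sum_{v\notin S_i}\min\{w_v,W-s_i\}\,x_{vi}\ge W-s_i. \tag{14}$$

With $S_i=\emptyset$, this implies (10) and (4).

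Now let $S$ be unavailable. If one of its sections is empty, (9) follows from (4). Otherwise take $Q=I$ and $\rho=0$. Then $\Delta=D>0$, and (12) implies (9) because its coefficients are at most $\Delta$.

Finally, an unavailable binary vector violates the inequality (9) of its own support. Together with Proposition 5.1, this proves the equivalence. □

Thus (3)–(8) and (12), with binary variables, form an exact formulation. From now on, LP denotes the value of its linear relaxation.

### 5.2 Comparison with general cuts

**Remark 2.** Three known constructions appear as special cases. For $\rho=0$, inequalities (12) are Wolsey's submodular cover inequalities [17] for (2). For $S=\emptyset$, they dominate the outer approximation cuts [8], since $h_i(t)\le\lambda_it$. Inequalities (14) are the knapsack cover inequalities [3] of (10).

These known constructions do not give a bounded gap, even together.

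**Proposition 5.3.** *Add to the earlier relaxation the inequalities (12) with $\rho=0$, the inequalities (14), and the convex constraint $\sum_i\varphi(\sum_vw_vx_{vi})\le B$. For every $p=2^m$ with $m\ge3$, the gap is still at least $(m-2)/10$ on an uncapacitated instance with one SFC of $p$ sections.*

*Proof.* Let $A=1/2$. Use the following nodes, together with padding nodes of value 1. The costs and the values $x=y$ are the same in all sections.

| Nodes | Availability | Cost | Value |
|---|---|---|---|
| one free node | $1/2$ | $0$ | $1$ |
| $2m+2$ ordinary nodes | $1/2$ | $1$ | $2/(m+1)$ |
| one strong node | $1-2^{-m(m+1)}$ | $m$ | $1/m$ |

This point costs $5p$. It satisfies (10) and (14), because the free node alone has weight $W$. Bernoulli's inequality gives

$$p\,\varphi\big((m+1)\ln2\big)=-p\ln\Big(1-\frac1{2p}\Big)\le\ln2=B. \tag{15}$$

The strong node contributes $(m+1)\ln 2$ to each sum $\sum_v w_vx_{vi}$, so the convex constraint holds.

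Given $S$, call section $i$ *short* if $S_i$ contains at most $m$ ordinary nodes. In a short section, the ordinary nodes outside $S_i$ have total value at least 2. By (15), every unavailable $S$ has a short section, which proves (9).

Consider an inequality (12) with $\rho=0$. By (15), $\Delta$ is at most the sum of $\varphi(s_i)$ over the short sections of $Q$. Convexity of $u\mapsto-\ln(1-u)$ gives $\varphi(s_i+\ln2)\le\varphi(s_i)/2$, and hence $h_i(\ln2)\ge\varphi(s_i)/2$. Each short section of $Q$ thus contributes at least $\min\{\varphi(s_i),2\Delta\}$ to the left-hand side. These contributions add up to at least $\Delta$.

To bound OPT, we may ignore the padding nodes. An available assignment has $\sum_ie^{-w(X_i)}\le B<1$, so at least $p/2$ sections satisfy $e^{-w(X_i)}\le2^{1-m}$. Each of them uses the strong node or at least $m-2$ ordinary nodes. Therefore $\mathrm{OPT}\ge p(m-2)/2$. □

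## 6 BRANCH-AND-CUT FRAMEWORK

We follow the round-or-cut principle of [3]. At a fractional point, we test at most one Tangent Cover inequality. If no cut results, a multiple of the point can be rounded.

### 6.1 Patterns

Fix an SFC and a vector $\bar x\in[0,1]^{V\times I}$ satisfying (4). Given parameters $\beta\ge\alpha\ge1$, put

$$S_i=\{v:\beta\bar x_{vi}\ge1\},\qquad z_{vi}=\begin{cases}1&v\in S_i,\\ \alpha\bar x_{vi}&v\notin S_i.\end{cases}$$

Note that $z_{vi}<1$ outside $S_i$. Order $V$ once by nonincreasing weight. A *prefix* of section $i$ is an initial segment of $V\setminus S_i$. We write $z_i$ for the vector $(z_{vi})_v$.

We decompose each section by systematic sampling, as in the bucketing argument of [3]. Starting at 0, lay out the nodes of $V\setminus S_i$ in order as consecutive intervals of lengths $z_{vi}$, open on the left and closed on the right. For $\theta\in(0,1]$, let $R_i(\theta)$ consist of the nodes whose intervals meet $\{\theta,\theta+1,\dots\}$.

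These sets are the *patterns* of section $i$. There are at most $|V|+1$ of them, and one may be empty. The *mass* of a pattern is the measure of the set of $\theta$ that produce it.

**Claim 1.** *The patterns have the following properties.*

*(a) The patterns containing $v\notin S_i$ have total mass $z_{vi}$.*

*(b) Every pattern weighs at least $w(R_i(1))$. Without its heaviest node, it weighs at most $w(R_i(1))$.*

*(c) The set $R_i(1)$ has exactly $\lfloor z_i(U)\rfloor$ nodes in each prefix $U$. Moreover, $S_i\cup R_i(1)\neq\emptyset$.*

*Proof.* Each interval is shorter than 1, which gives (a).

Let $\tau(t)$ be the weight of the node whose interval contains $t>0$, or 0 if there is none. The function $\tau$ is nonincreasing, and $w(R_i(\theta))=\sum_{j\ge0}\tau(\theta+j)$. Part (b) follows from

$$\sum_{j\ge1}\tau(\theta+j)\le\sum_{j\ge1}\tau(j)\le\sum_{j\ge0}\tau(\theta+j).$$

A prefix $U$ occupies $(0,z_i(U)]$, which gives the count in (c). If $S_i=\emptyset$, then $z_i(V)\ge1$ by (4), so $R_i(1)$ is nonempty. □

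Take $Q=I$ and any numbers $\rho_i\ge w(R_i(1))$ for which $\Delta>0$. For a pattern $R$ of section $i$, define

$$\ell_i(R)=\sum_{v\in R}\min\{h_i(w_v),\Delta\},\qquad\text{and let}\qquad\Lambda=\sum_i\int_0^1\ell_i(R_i(\theta))\,d\theta .$$

By Claim 1(a), $\bar x$ satisfies (12) if and only if $\Lambda\ge\alpha\Delta$.

**Claim 2.** *Every pattern $R$ of section $i$ satisfies:*

*(a) $\ell_i(R)\le\lambda_i\rho_i$, provided that $w(R)\le\rho_i$;*

*(b) $\ell_i(R)\le\lambda_i\rho_i+\Delta$;*

*(c) $\ell_i(R)\le2\lambda_i\rho_i+\sum_{v\in R}\min\{g_i(w_v),\Delta\}\le2\lambda_i\rho_i+g_i(w(R))$.*

*Proof.* On $[0,\rho_i]$ we have $h_i(t)=\lambda_it$ and $g_i(t)=0$. This gives (a).

The other parts are trivial for $R=\emptyset$. Otherwise, let $u$ be the heaviest node of $R$. By Claim 1(b), the other nodes weigh at most $\rho_i$ in total. They contribute at most $\lambda_i\rho_i$, and $g_i$ vanishes on their weights. The node $u$ contributes at most $\Delta$, and also at most $\lambda_i\rho_i+\min\{g_i(w_u),\Delta\}$. Finally, $g_i(w_u)\le g_i(w(R))$. □

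### 6.2 Separation

A *selection* is a choice of one pattern $R_i$ in each section. We identify it with the assignment $(S_i\cup R_i)_{i\in I}$. Algorithm 1 removes available selections for as long as one heavy pattern suffices to make the lightest patterns available. The moment when this fails determines the tangent points.

**Algorithm 1: Separation of Tangent Cover inequalities**

```
Compute the sets S_i and the patterns for α = β = 2;  μ ← 1;
while μ > 0 do
    For each i, let L_i be a lightest and M_i a heaviest pattern
        among those of positive remaining mass;
    if for some j the selection with M_j in section j
       and L_i in all other sections is available then
        δ ← the smallest remaining mass of a pattern in this selection;
        Record the selection with coefficient δ;
        Subtract δ from μ and from the mass of each of its patterns;
    else
        ρ_i ← w(L_i) for each i;
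        if x̄ violates (12) for (I, S, ρ) then return this inequality;
        else return "accept";
    end
end
Return "accept";
```

**Theorem 6.1.** *Let $\bar x\in[0,1]^{V\times I}$ satisfy (4), and let $n=|V||I|$. Using $O(n^2)$ arithmetic operations and evaluations of $\exp$ and $\ln$, Algorithm 1 returns a violated Tangent Cover inequality or accepts. If it accepts, then the componentwise minimum $z=\min\{2\bar x,\mathbf 1\}$ is a convex combination of available assignments. In that case, for any rational linear cost, an available assignment costing no more than $z$ can be found in polynomial time.*

*Proof.* Each completed iteration exhausts a pattern, so there are $O(n)$ iterations. Each can be carried out in $O(n)$ operations, and the patterns and their weights can be computed in $O(n^2)$.

Throughout, the remaining mass of every section equals $\mu$. If the loop ends with $\mu=0$, the recorded selections average to $z$ by Claim 1(a), and the cheapest of them has the required cost. Suppose then that the algorithm stops with $\mu>0$.

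*The tested inequality is defined.* Call $g_i(w(R))$ the *gain* of a remaining pattern $R$ of section $i$. Every such pattern weighs at least $\rho_i$. For a selection of remaining patterns, the left-hand side of (2) is therefore $B+D$ minus the total gain. So such a selection is available exactly when its total gain is at least $D$.

Let $\gamma\ge0$ be the largest gain. The patterns $L_i$ have gain 0, and no selection tested in the last iteration is available. Hence $\gamma<D$. Putting $\kappa=D-\gamma$, we have $0<\kappa\le D\le\Delta$.

*The remaining patterns have large average gain.* Assume that the algorithm accepts. We use only the following consequence of $\Lambda\ge\alpha\Delta$, here with $\alpha=2$:

$$\Lambda>\alpha\Delta-\kappa. \tag{16}$$

Divide the remaining masses by $\mu$ to obtain a vector $\nu$. It is a probability distribution in each section. Let $\Gamma$ be the sum over all sections of the expected gain under $\nu$.

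In a recorded selection, all patterns but at most one were lightest at the time of recording. Such a pattern in section $i$ weighs at most $\rho_i$. By Claim 2(a) and (b), the values $\ell_i$ of a recorded selection add up to at most

$$\sum_i\lambda_i\rho_i+\Delta=2\Delta-D\le 2\Delta-\kappa.$$

Applying Claim 2(c) to the remaining patterns gives

$$\Lambda\le(1-\mu)(2\Delta-\kappa)+\mu\big(2(\Delta-D)+\Gamma\big).$$

With (16), this yields $\Gamma>2D-\kappa=D+\gamma$.

*The remaining patterns can be combined into available selections.* Number the remaining patterns of all sections so that their gains satisfy $\gamma=\gamma_1\ge\dots\ge\gamma_r$. Put $\gamma_{r+1}=0$ and $[j]=\{1,\dots,j\}$. Consider the polytope of vectors $u\ge0$ that sum to 1 in each section and satisfy

$$u([j])\ge\lfloor\nu([j])\rfloor\qquad j=1,\dots,r.$$

It contains $\nu$. Its constraints come from a partition and a chain. The incidence matrix of the union of two laminar families is totally unimodular [16, Theorem 41.11], so every vertex $u$ is a selection. Its total gain is

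$$\sum_{j=1}^r(\gamma_j-\gamma_{j+1})\,u([j])\ge\sum_{j=1}^r(\gamma_j-\gamma_{j+1})\big(\nu([j])-1\big)=\Gamma-\gamma>D .$$

Every vertex is therefore available.

Write $\nu$ as a convex combination of vertices, multiply by $\mu$, and add the recorded selections. By Claim 1(a), this represents $z$. For the last assertion, take the cheapest among the recorded selections and a minimum-cost vertex of the polytope. □

For binary $\bar x$ we have $z=\bar x$, so Algorithm 1 accepts exactly the available assignments. It can thus serve at both the integer and the fractional points of a branch-and-cut tree.

For several SFCs we use a simpler routine, the *basic test* with parameters $(\alpha,\beta)$. It sets $Q=I$ and $\rho_i=w(R_i(1))$. It accepts if $D\le0$. Otherwise it tests (12), returns this inequality if it is violated, and accepts if not. Acceptance with $D>0$ implies (16) with $\kappa=D$.

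The coefficients of (12) are in general irrational. The margin in (16) takes care of this. We say that $\bar x$ *passes* a routine if it is accepted before any inequality is tested, or if (16) holds for the tested inequality. The proof of Theorem 6.1 applies to every point that passes Algorithm 1.

**Proposition 6.2.** *Consider a feasible instance and one of the two routines, with integer parameters. In polynomial time, one can find a point $(\bar x,\bar y)$ with entries in $[0,1]$ that satisfies (4)–(8), costs at most LP, and passes the routine for every SFC. For uncapacitated instances, one can also require $\bar x_{vik}=\bar y_v^{f(i,k)}$.*

*Proof.* Comparisons of pattern weights, availability tests and the sign of $D$ only involve products of rationals. They can be carried out exactly.

A tested inequality is determined by the sets $S_i$ and by node sets of weights $\rho_i$. The numbers $e^D$ and $e^\kappa$ are rationals greater than 1 whose lengths are polynomial in the instance size. Also, $\Delta\le D+p$, because $\lambda_i\rho_i\le1$. Hence $\kappa/\Delta\ge2^{-b}$ for some $b$ polynomial in the instance size.

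Divide the inequality by $\Delta$ and round its coefficients upward to rationals, with error below $2^{-b}/(\alpha N)$. The result is valid and has polynomial length. If $\bar x$ satisfies it, then (16) holds.

The finitely many rounded inequalities and (4)–(8) define a rational polytope whose minimum cost is at most LP. Add a bound on the cost and run the ellipsoid feasibility algorithm [11, Theorem 6.4.1]. Answer each query with a violated explicit constraint or a violated rounded inequality from the routine, and stop if there is none. In polynomial time, this either finds a passing point within the cost bound or proves that the minimum exceeds the bound. The minimum is a rational of polynomial length, so binary search over such rationals gives the required point, as in [3].

In an uncapacitated instance, raising each $x_{vik}$ to $y_v^{f(i,k)}$ preserves all constraints. These equations can therefore be added without changing LP. □

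## 7 PERFORMANCE GUARANTEES

### 7.1 Uncapacitated instances

**Theorem 7.1.** *For a feasible uncapacitated instance with one SFC, a feasible solution of cost at most $2\,\mathrm{LP}$ can be found in polynomial time. The supremum of $\mathrm{OPT}/\mathrm{LP}$ over these instances is exactly 2.*

*Proof.* Apply Proposition 6.2 with Algorithm 1, and then Theorem 6.1 with costs $c_v^{f(i)}$. By (5), the resulting assignment costs at most $2\,\mathrm{LP}$.

For the lower bound we adapt the usual example for knapsack cover inequalities. Take one section and $n\ge3$ nodes of availability $1/2$ and cost 1. Choose $A$ so that $W=-\ln(1-A)$ lies in $(\ln2,2\ln2)$. Then $\mathrm{OPT}=2$. Give every variable the value $W/((n-1)\ln2)$.

Consider any inequality (12). Convexity gives $0<\Delta\le\varphi(s_1)-B$, so $s_1<W$ and $|S_1|\le1$. By (13), $h_1(W)\ge h_1(W-s_1)\ge\Delta$. Concavity then gives $\min\{h_1(\ln2),\Delta\}\ge\Delta\ln2/W$. The inequality involves at least $n-1$ variables, so it is satisfied. The cost of this point tends to 1 as $n\to\infty$ and $W\to\ln2$. □

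**Theorem 7.2.** *For a feasible uncapacitated instance whose SFCs have at most $p$ sections, a feasible solution of cost at most $(p+1)\,\mathrm{LP}$ can be found in polynomial time. The supremum of the gap over these instances is at least $p$, even if the convex hull of the available assignments of each SFC is imposed.*

*Proof.* Apply Proposition 6.2 with the basic test, $\alpha=\beta=p+1$, and $\bar x_{vik}=\bar y_v^{f(i,k)}$. If some SFC had $D>0$, Claim 2(b) would give

$$\Lambda\le\sum_i\lambda_i\rho_i+p\Delta=(p+1)\Delta-D,$$

contrary to (16). So $D\le0$ for every SFC. By Claim 1(b), every selection is then available.

The set $S_i$ and the patterns of a section depend only on its type $f$. Place $f$ on this set together with its cheapest pattern. By Claim 1(a), this costs at most $(p+1)\sum_vc_v^f\bar y_v^f$. Summing over the types proves the upper bound.

For the lower bound, apply the construction of Proposition 3.1 to the complete $p$-uniform hypergraph on $n$ vertices of weight 1. Then $\mathrm{OPT}=n-p+1$. Give the value 1 to the variables of $u$ and $1/p$ to those of $u'$. For each SFC, this is an average of $p$ available assignments. The cost is $n/p$, and the ratio tends to $p$. □

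### 7.2 Arbitrary capacities

We first give a rounding lemma. It is an instance of the iterated rounding technique of [2, 13], and we include the proof to fix the constants.

**Claim 3.** *Let $\mathcal L$ be a laminar family on a finite set $E$ containing all singletons. Let $(\pi^k)$ and $(\psi^v)$ be two families of rational vectors in $[0,1]^E$, with pairwise disjoint supports within each family. Given rational $\zeta\in[0,1]^E$ and $c\in\mathbb Q^E$, one can find in polynomial time a binary vector $X$ with $c\cdot X\le c\cdot\zeta$ and*

$$\lfloor\zeta(U)\rfloor\le X(U)\le\lceil\zeta(U)\rceil\quad\forall U\in\mathcal L,$$

$$\pi^k\cdot X\ge\pi^k\cdot\zeta-2\quad\forall k,\qquad\psi^v\cdot X\le\psi^v\cdot\zeta+2\quad\forall v.$$

*Proof.* Minimize $c\cdot\xi$ subject to the laminar bounds and the equations $\pi^k\cdot\xi=\pi^k\cdot\zeta$ and $\psi^v\cdot\xi=\psi^v\cdot\zeta$. Take an optimal vertex $\xi$ and fix its integer coordinates permanently. Suppose that the set $F$ of fractional coordinates is nonempty.

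There are $|F|$ tight constraints whose restrictions to $F$ are linearly independent. Consider the laminar sets among them, restricted to $F$. By independence, each has a nonempty part outside the smaller chosen sets that it contains. These parts are disjoint, and $\xi$ has an integer sum on each. Each part thus has at least two elements. So at most $|F|/2$ of the chosen constraints are laminar, and at least $|F|/2$ equations are present.

Charge the equation of $\pi^k$ with the sum of $\xi_e$ over its support in $F$. Charge that of $\psi^v$ with the sum of $1-\xi_e$ over its support in $F$. The total charge is at most $|F|$, so some equation has charge at most 2. Delete it. Later changes to the coordinates in $F$ can decrease the corresponding $\pi^k\cdot\xi$, or increase the corresponding $\psi^v\cdot\xi$, by at most 2.

Solve again and repeat. The cost never increases, and each round with $F\neq\emptyset$ deletes an equation. The process therefore ends at a binary vector with the stated properties. □

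Let $(\bar x,\bar y)$ be given by Proposition 6.2 for the basic test. For each SFC, put

$$H_i=\{v\notin S_i:w_v>\rho_i\}.$$

This is a prefix disjoint from $R_i(1)$, so $z_i(H_i)<1$ by Claim 1(c). If $D>0$, then (16) and Claim 2(c) give

$$\sum_i\sum_{v\in H_i}\min\{g_i(w_v),\Delta\}\,z_{vi}>(\alpha-2)\Delta+D .$$

Since $D\le\Delta$, it follows that

$$\sum_i\sum_{v\in H_i}\min\{g_i(w_v)/D,1\}\,z_{vi}>\alpha-2+D/\Delta .$$

Using the margin $D/\Delta\ge2^{-b}$, round these coefficients down to nonnegative rationals of polynomial length. We obtain a vector $\pi$, supported on the sets $H_i$, such that

$$0\le\pi_{vi}\le\min\{g_i(w_v)/D,1\},\qquad\pi\cdot z\ge\alpha-2. \tag{17}$$

Call a rational vector $\zeta\in[0,1]^N$ *admissible* if it vanishes wherever $\bar x$ does and satisfies the following conditions for every SFC.

1. $\zeta_{vi}=1$ for all $i$ and $v\in S_i$.
2. $\zeta_i(U)\ge\lfloor z_i(U)\rfloor$ for all $i$ and all prefixes $U$.
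3. $\zeta_i(H_i)\le1$ for all $i$.
4. $\pi\cdot\zeta\ge3$ if $D>0$.

**Claim 4.** *An admissible $\zeta$ can be rounded in polynomial time to available assignments of all SFCs within the support of $\zeta$. The load of each node $v$ increases by at most $2C_v$, and a given linear cost on the assignment variables does not increase.*

*Proof.* Apply Claim 3 on the support of $\zeta$. The laminar family consists of the prefixes of all sections and the singletons. Use the vector $\pi$ of each SFC with $D>0$. For each node $v$, use the vector with entries $d_{ik}/C_v$ on the variables of $v$. These entries are at most 1 by (8). The bounds on load and cost follow.

Let $X$ be the resulting assignment of one SFC. Then $S_i\subseteq X_i$. By condition 2 and Claim 1(c), $X_i$ has at least as many nodes as $R_i(1)$ in every prefix. Hence $w(X_i\setminus S_i)\ge\rho_i$, which proves availability if $D\le0$.

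If $D>0$, each $X_i$ contains at most one node of $H_i$, and $\pi\cdot X\ge1$. Therefore

$$\sum_i\varphi(w(X_i))\le B+D-\sum_i\sum_{v\in X_i\cap H_i}g_i(w_v)\le B+D-D\,(\pi\cdot X)\le B. \qquad\square$$

**Theorem 7.3.** *Consider a feasible instance with arbitrary capacities.*

*(a) If each VNF type occurs in at most $\omega$ SFCs, a solution of cost at most $5\omega\,\mathrm{LP}$ and loads at most $7C_v$ can be found in polynomial time.*

*(b) In general, a randomized algorithm finds, in expected polynomial time, a solution of cost $O(\log 2N)\,\mathrm{LP}$ and loads at most $10C_v$.*

*In both cases every availability target is met.*

*Proof.* For (a), take $\alpha=\beta=5$. The vector $z$ is admissible by (17), and $z\le5\bar x$. Apply Claim 4 with cost $c_v^{f(i,k)}$ on $x_{vik}$. The loads are at most $5C_v+2C_v$. By (5), the placement cost is at most

$$5\sum_{v,i,k}c_v^{f(i,k)}\bar x_{vik}\le5\omega\,\mathrm{LP}.$$

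For (b), we first choose the placements by scaled randomized rounding, a standard device for covering problems (see [14]). Take $\alpha=6$, $\beta=7$ and $L=\lceil1029\ln(20N)\rceil$. Let $Y_v^f$ be independent binary variables with means $q_v^f=\min\{1,L\bar y_v^f\}$. With $f=f(i,k)$ and the convention $0/0=0$, put

$$\zeta_{vik}=\begin{cases}1&\text{if }7\bar x_{vik}\ge1,\\ 7\bar x_{vik}Y_v^f/q_v^f&\text{otherwise,}\end{cases}\qquad Z_v=\sum_{k,i}\frac{d_{ik}\bar x_{vik}}{C_v}\cdot\frac{Y_v^f}{q_v^f}.$$

In the first case, $q_v^f=1$. Thus $\zeta$ uses only placements with $Y_v^f=1$, and its load at $v$ is at most $7Z_vC_v$.

Outside the sets $S_i$, the mean of $\zeta$ is $\frac76z$. Each entry there is either a constant below 1 or, by (5), a random variable in $[0,7/L]$. The entries belonging to one SFC are independent, because its types are distinct.

Grouped by type, the terms of $Z_v$ are independent as well. By (7), each group is constant or lies in $[0,1/L]$. By (6), $\mathbb E Z_v\le1$.

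We use the Chernoff bounds in the following form. Let $Z$ be a nonnegative constant plus a sum of independent variables in $[0,\sigma]$. For $0<\varepsilon<1$ and $M\ge\mathbb EZ$,

$$\Pr[Z<(1-\varepsilon)\mathbb EZ]\le e^{-\varepsilon^2\mathbb EZ/(2\sigma)},\qquad\Pr[Z>(1+\varepsilon)M]\le e^{-\varepsilon^2M/(3\sigma)}.$$

With $\varepsilon=1/7$ and $\sigma=7/L$, each of the following inequalities fails with probability at most $e^{-L/1029}\le1/(20N)$:

- $\zeta_i(U)\ge z_i(U)$, where $U$ is a prefix or a prefix minus $H_i$, and $z_i(U)\ge1$;
- $\zeta_i(H_i)\le4/3$, for a section $i$;
- $\pi\cdot\zeta\ge\pi\cdot z\ge4$, for an SFC with $D>0$;
- $Z_v\le8/7$, for a node $v$.

There are at most $5N$ such inequalities over the whole instance. By Markov's inequality, $Y$ costs more than $4L\cdot\mathrm{LP}$ with probability at most $1/4$. With probability at least $1/2$, therefore, all listed inequalities and this cost bound hold. They can be checked in polynomial time, and we repeat the sampling until they do.

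In each section with $\zeta_i(H_i)>1$, scale the entries on $H_i$ so that they sum to 1. Call the result $\zeta'$. We show that it is admissible. It vanishes wherever $\bar x$ does, and conditions 1 and 3 are immediate. Each scaling factor is at least $3/4$, which gives condition 4.

For condition 2, consider a prefix $U$ with $z_i(U)\ge1$. It contains $H_i$. If section $i$ was not scaled, then $\zeta'_i(U)\ge z_i(U)$. If it was scaled, then

$$\zeta'_i(U)=1+\zeta_i(U\setminus H_i).$$

This suffices when $z_i(U)<2$. When $z_i(U)\ge2$, we have $z_i(U\setminus H_i)>1$, and so

$$\zeta'_i(U)\ge1+z_i(U\setminus H_i)>z_i(U).$$

Claim 4 applied to $\zeta'$ now gives available assignments that use only placements of $Y$. They cost at most $4L\cdot\mathrm{LP}$, and their load at $v$ is at most $8C_v+2C_v$. □

## 8 FINAL REMARKS AND NEXT STEPS

The Tangent Cover inequalities keep the variables and the exactness of the formulation in [6], and they add guarantees on its relaxation. For one SFC without capacity limits, the worst-case gap falls from $\Omega(|V|)$ to 2, which is the value known for a single linear covering constraint. The inequalities (11) of [6] can be retained alongside them, since adding valid inequalities cannot increase the gap.

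Several questions remain. Algorithm 1 is exact on binary points, but it may accept a fractional point that violates some other Tangent Cover inequality, so we do not claim exact separation. For several uncapacitated SFCs with $p\ge2$, we do not know where in $[p,p+1]$ the worst-case gap lies. With capacities, Proposition 3.1 shows that the logarithmic order of the cost factor is needed, while the load factors 7 and 10 are above the lower bound 2 of Proposition 3.2. Finally, our results are worst-case bounds, and the effect of the new cuts on branch-and-cut running times has yet to be measured.
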